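# THE STRUCTURE FORCED ON A 3-PRIME NEAR RING BY A NONZERO DERIVATION OR $(\sigma,\tau)$-$n$-DERIVATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much ring structure the mere existence of a nonzero $n$-derivation forces on a zero-symmetric 3-prime near ring $N$. For $n=1$ the additive group is nilpotent of class at most two, and every group of class at most two embeds in the additive group of some such $N$. For $n=2$ the near ring is a ring, and for $n\ge3$ it is a commutative ring. The last two statements hold for right generalized $(\sigma,\tau)$-$n$-derivations, provided that $\tau$ is multiplicative and $\sigma$ is an endomorphism whose image contains a nonzero semigroup ideal. A nonzero derivation also makes $N$ a ring when $N$ is finite, distributively generated, or 2-primitive with identity. Finally, Posner's theorem on commuting derivations holds in every characteristic for 3-prime near rings with identity, and fails for 3-prime near rings in general.

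*Key words and phrases.* 3-prime near ring, derivation, $(\sigma,\tau)$-$n$-derivation, nilpotent group, Posner's theorem.

2020 *Mathematics Subject Classification.* Primary: 16Y30. Secondary: 16W25, 16N60.

## 1. Introduction

By a *near ring* we mean a nonzero group $(N,+)$, possibly non-abelian, with an associative multiplication such that $x(y+z)=xy+xz$ and $0x=0$. Thus all near rings here are left and zero-symmetric. We call $N$ *3-prime* if $xNy=\{0\}$ forces $x=0$ or $y=0$. A *semigroup ideal* is a nonempty set $U$ with $UN\cup NU\subseteq U$. We write $[x,y]=xy-yx$ and $(x,y)=x+y-x-y$. An additive group has *class at most two* if it satisfies $((x,y),z)=0$.

A *derivation* is an additive map $d:N\to N$ with $d(xy)=d(x)y+xd(y)$. We often write $x'$ for $d(x)$, and call $x$ *constant* if $x'=0$. The derivation is *commuting* if $xx'=x'x$ for every $x$.

Posner [17] proved that a prime ring with a nonzero commuting derivation is commutative. Bell and Mason [6] began the study of derivations on near rings. They showed, among other things, that a near ring without zero divisors which has a nonzero commuting derivation has abelian addition. Wang [18] and Beidar, Fong and Wang [4] extended Posner's other theorem, on products of derivations. The subject then moved to maps of several variables, with the work of Öztürk and Jun [14], Park and Jung [15], Ashraf and Siddeeque [3], and Ali, Mamouni and Huque [2]. We use the setting of Ali, Boua and Huque [1].

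**Definition 1.1.** Let $\sigma,\tau:N\to N$ be maps, and let $d,F:N^n\to N$ be additive in each variable. Then $d$ is a *$(\sigma,\tau)$-$n$-derivation* if, in each variable,
$$d(\dots,xy,\dots)=d(\dots,x,\dots)\sigma(y)+\tau(x)d(\dots,y,\dots).$$
Given such a $d$, the map $F$ is a *right generalized $(\sigma,\tau)$-$n$-derivation* associated with $d$ if, in each variable,
$$F(\dots,xy,\dots)=F(\dots,x,\dots)\sigma(y)+\tau(x)d(\dots,y,\dots).$$
The choice $F=d$ is allowed. We omit the prefix $(\sigma,\tau)$ when both maps are the identity.

The typical theorem in this area assumes that such a map satisfies an additional identity, and concludes that addition is abelian or that $N$ is a commutative ring. This leaves a more basic question: what follows from the existence of the map alone? Fong, Ke and Wang [10] and Kamal and Al-Shaalan [13] found classes of 3-prime near rings with no nonzero derivation. Nonzero derivations on near rings that are not rings are constructed in [12], but we know of no earlier 3-prime example. Here is one, obtained by Dickson's method of twisting a product by automorphisms (see [16]).

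*Example* 1.1. On the additive group $\mathbb Z[t]$ put $0*g=0$ and
$$f*g=f(t)\,g\big((-1)^{\deg f}t\big)\qquad(f\neq0).$$
Degrees add under $*$, so this is a near ring with identity and without zero divisors. It is not a ring, since $(1+t)*t=-t-t^2$ while $1*t+t*t=t-t^2$. The operator $t\,\partial/\partial t$ commutes with the substitution $t\mapsto-t$ and preserves the degree of every polynomial that it does not kill. Hence it is a nonzero derivation for $*$.

We answer the question for every $n$. Let $N$ be 3-prime with a nonzero $n$-derivation.

- If $n\ge2$, then $N$ is a ring, and it is commutative if $n\geq3$ (Theorem 3.1).
- If $n=1$, then $(N,+)$ has class at most two (Theorem 3.2). Every group of class at most two occurs as a subgroup of $(N,+)$ for some such $N$ (Theorem 3.3). In particular, addition need not be abelian.

For $n=1$ we also show that $N$ is a ring if it is finite, distributively generated, or 2-primitive with identity (Corollary 3.1). Lastly, a nonzero commuting derivation excludes zero divisors (Theorem 3.5). It makes $N$ a commutative ring if $N$ has an identity (Theorem 3.6), but not in general (Example 3.2). None of these results needs a torsion hypothesis.

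## 2. Some Preliminaries

Left multiplications are endomorphisms of $(N,+)$, so $a(x,y)=(ax,ay)$. The first two lemmas collect standard arguments (compare [5, 6, 18]).

**Lemma 2.1.** *Let $U$ be a nonzero semigroup ideal of a 3-prime near ring $N$.*

(i) *If $xUy=\{0\}$, then $x=0$ or $y=0$. If $xU=\{0\}$ or $Ux=\{0\}$, then $x=0$.*

(ii) *If $u+v=v+u$ for all $u,v\in U$, then $(N,+)$ is abelian.*

(iii) *If $(N,+)$ is abelian and $(u+v)w=uw+vw$ for all $u,v,w\in U$, then $N$ is a ring.*

(iv) *If $uv=vu$ for all $u,v\in U$, then $N$ is a commutative ring.*

*Proof.* (i) For $0\ne u\in U$ we have $xNuNy\subseteq xUy$. Applying 3-primeness twice gives the first assertion, which implies the second.

(ii) We have $u(x,y)=(ux,uy)=0$ for all $u\in U$, and (i) applies.

(iii) For $u,w\in U$ and $a,b\in N$ we have $u(a+b)w=(ua+ub)w=u(aw+bw)$. By (i), right multiplication by each $w\in U$ is additive on $N$. Since $cw\in U$ for $c\in N$, it follows that $((a+b)c-bc-ac)w=0$. Now use (i) again.

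(iv) For $u,v\in U$ and $a\in N$ we have $vua=u(va)=vau$, so $ua=au$ by (i). Then $uab=b(ua)=uba$, so $ab=ba$ for all $a,b\in N$. Both distributive laws therefore hold. Expanding $(a+a)(x+y)$ in two ways gives $a(x,y)=0$, so addition is abelian. □

**Lemma 2.2.** *Let $\sigma$ be an endomorphism of a near ring $N$, let $\tau$ be multiplicative, and let $\delta$ be a $(\sigma,\tau)$-1-derivation. The following hold for $x,y,z,a\in N$.*

(i) $\big(\delta(x)\sigma(y)+\tau(x)\delta(y)\big)\sigma(z)=\delta(x)\sigma(y)\sigma(z)+\tau(x)\delta(y)\sigma(z)$.

(ii) *The elements $\delta(x)\sigma(z)$ and $\tau(x)\delta(y)$ commute additively.*

(iii) *Suppose that $N$ is 3-prime, $\delta\ne0$, and $\sigma(N)$ contains a nonzero semigroup ideal $U$. If $\delta(N)a=\{0\}$, then $a=0$.*

*Proof.* For (i), compare $\delta((xy)z)$ with $\delta(x(yz))$. For (ii), compare $\delta(x(y+z))$ with $\delta(xy)+\delta(xz)$.

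For (iii), let $u\in U$. Then $au\in\sigma(N)$, so (i) gives $0=\delta(xy)au=\delta(x)\sigma(y)au$. Thus $\delta(x)Uau=\{0\}$ for all $x$. Lemma 2.1 (i) gives $aU=\{0\}$, and then $a=0$. □

The remaining lemmas are needed only for Theorem 3.3. Let $V,W$ be abelian groups and let $b:V\times V\to W$ be biadditive. We denote by $H(b)$ the group on $V\times W$ in which the sum of $(v;w)$ and $(v_1;w_1)$ is
$$\big(v+v_1;\ w+w_1+b(v,v_1)\big).$$

**Lemma 2.3.** *Every group $\Gamma$ of class at most two embeds in some $H(b)$ with $W\neq0$.*

*Proof.* Let $C$ be the commutator subgroup of $\Gamma$, put $V=\Gamma/C$, and embed $C$ in a nonzero divisible abelian group $W$. As a central extension, $\Gamma$ is given by a normalized 2-cocycle $f:V\times V\to C$. Its commutator map $f(v,v_1)-f(v_1,v)$ is biadditive and alternating, so it defines a homomorphism $\Lambda^2V\to W$.

The map $\Lambda^2V\to V\otimes V$ given by $v\wedge v_1\mapsto v\otimes v_1-v_1\otimes v$ is injective. This is clear for finite direct sums of cyclic groups, and follows in general by taking direct limits. Since $W$ is divisible, there is therefore a biadditive $b:V\times V\to W$ with
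$$b(v,v_1)-b(v_1,v)=f(v,v_1)-f(v_1,v).$$
The cocycle $f-b$ is symmetric, so it defines an abelian extension of $V$ by $W$. That extension splits, so $f-b$ is a coboundary. Hence the extension of $V$ by $W$ defined by $f$, which contains $\Gamma$, is isomorphic to $H(b)$. □

Let $X$ be a nonempty well-ordered set, whose elements we call *letters*. Let $S$ be the smallest set of words in letters and brackets that contains $X$ and is closed under concatenation and under $s\mapsto\langle s\rangle$. Letters and words of the form $\langle s\rangle$ are called *atoms*. Every element of $S$ is a concatenation of atoms in exactly one way. It also has a unique expression
$$s=\langle^{a_1}x_1\rangle^{b_1}\cdots\langle^{a_k}x_k\rangle^{b_k},\qquad x_i\in X,\tag{2.1}$$
where the exponents count repeated brackets and $\sum a_i=\sum b_i$. If $s$ is an atom, then
$$a_1+\dots+a_j>b_1+\dots+b_j\qquad(1\le j<k).\tag{2.2}$$

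Let $P$ be the free associative ring with identity on $X\cup\{t\}$, where $t\notin X$. Define homogeneous elements $\hat s\in P$ by
$$\hat x=x,\qquad \widehat{rs}=\hat r\hat s,\qquad\widehat{\langle s\rangle}=t\hat s-\hat st.$$
For $s$ as in (2.1), put
$$\lambda(s)=t^{a_1}x_1\cdots t^{a_k}x_k,\qquad\rho(s)=x_1t^{b_1}\cdots x_kt^{b_k}.$$

We order the monomials of $P$ first by length and then lexicographically, in two ways. In $<_1$ the symbol $t$ is greater than every letter, and in $<_2$ it is smaller than every letter. Both are well-orders compatible with multiplication. Two monomials are *comparable* if one is an initial segment of the other.

**Lemma 2.4.** (i) *The leading term of $\hat s$ is $\lambda(s)$ for $<_1$ and $\pm\rho(s)$ for $<_2$.*

(ii) *Let $r,s$ be atoms that are not letters. If $\lambda(r),\lambda(s)$ are comparable and $\rho(r),\rho(s)$ are comparable, then $r=s$.*

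*Proof.* (i) The assertion holds for letters and is preserved by concatenation. Since $s$ contains a letter,
$$\lambda(s)t<_1t\lambda(s)=\lambda(\langle s\rangle),\qquad t\rho(s)<_2\rho(s)t=\rho(\langle s\rangle).$$
So the assertion is also preserved by bracketing.

(ii) Write $r$ in the form (2.1) with data $a_i,x_i,b_i$ for $i\le k$. Write $s$ with data $\tilde a_i,\tilde x_i,\tilde b_i$ for $i\le m$. We may assume $k\le m$. The hypothesis on $\lambda$ gives $a_i=\tilde a_i$ and $x_i=\tilde x_i$ for $i\le k$. The hypothesis on $\rho$ gives $b_i=\tilde b_i$ for $i<k$.

If $k<m$, then $\rho(r)$ is an initial segment of $\rho(s)$, so $b_k\le\tilde b_k$. Hence
$$\sum_{i\le k}\tilde b_i\ge\sum_{i\le k}b_i=\sum_{i\le k}a_i=\sum_{i\le k}\tilde a_i,$$
which contradicts (2.2). Thus $k=m$, and counting brackets gives $b_k=\tilde b_k$. □

**Lemma 2.5.** *There is a biadditive map $\beta:P\times P\to P$ with $\beta(1,1)=1$ such that, for all $s\in S$ and $p,q\in P$,*
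$$\beta(tp,tq)=t\beta(p,q),\qquad\beta(\hat sp,\hat sq)=\hat s\beta(p,q),\qquad\beta\big(\widehat{\langle s\rangle}p,\hat stq\big)=0.\tag{2.3}$$

*Proof.* We first construct $\beta$ so that
$$\beta(yp,yq)=y\beta(p,q)\qquad(y\in X\cup\{t\}),\tag{2.4}$$
$$\beta(t\hat sp,\hat stq)=\hat st\,\beta(p,q)=\beta(\hat stp,t\hat sq)\qquad(s\in S).\tag{2.5}$$
Let $P_m$ be the homogeneous component of degree $m$. Put $\beta=0$ on $P_m\times P_k$ when $m\ne k$. It then suffices to secure (2.4) and (2.5) for monomials $p,q$ of equal length. We define $\beta$ on $P_m\otimes P_m$ by induction on $m$, starting from $\beta(1,1)=1$.

For $m\geq1$, consider the following three families in $P_m\otimes P_m$, where $p,q$ run over the monomials of the appropriate length:
$$\text{(a)}\ \ yp\otimes yq,\qquad\text{(b)}\ \ t\hat sp\otimes\hat stq,\qquad\text{(c)}\ \ \hat stp\otimes t\hat sq.$$
We claim that together they form part of a $\mathbb Z$-basis, with no repetitions.

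Write $P_m=T\oplus Y$, where $T$ is spanned by the monomials beginning with $t$ and $Y$ by the other monomials. Family (a) consists of the monomial basis of $T\otimes T$ and part of the monomial basis of $Y\otimes Y$.

Family (b) lies in $(T\otimes T)\oplus(T\otimes Y)$. Well-order the monomial basis of $T\otimes Y$ lexicographically, using $<_1$ in the first factor and $<_2$ in the second. By Lemma 2.4 (i), the $T\otimes Y$ component of $t\hat sp\otimes\hat stq$ has leading term
$$\pm\,\lambda(\langle s\rangle)p\otimes\rho(\langle s\rangle)q.$$
By Lemma 2.4 (ii), this term determines $s$, and hence $p$ and $q$. These components thus have distinct leading terms with coefficients $\pm1$. Substituting them for their leading basis elements is a triangular change of basis of $T\otimes Y$.

By symmetry, family (c) gives part of a basis of $Y\otimes T$ modulo $T\otimes T$. This proves the claim. We may now define $\beta$ on the three families by (2.4) and (2.5), and by zero on the remaining basis elements.

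The first identity in (2.3) is part of (2.4). The second holds for letters and is preserved by concatenation. If it holds for $s$, then (2.4) and (2.5) give
$$\beta\big((t\hat s-\hat st)p,(t\hat s-\hat st)q\big)=(t\hat s-\hat st-\hat st+\hat st)\beta(p,q),$$
so it holds for $\langle s\rangle$. Finally,
$$\beta\big((t\hat s-\hat st)p,\hat stq\big)=\hat st\beta(p,q)-\hat st\beta(p,q)=0.\qquad\square$$

## 3. Main Results

We begin with $n\ge2$. The double expansion used below comes from the theory of biderivations of rings [7, 8], and the case $n\geq3$ for rings is treated in [19]. The new observation is that the expansion itself produces the missing distributive law.

**Theorem 3.1.** *Let $N$ be a 3-prime near ring. Let $\sigma$ be an endomorphism of $N$ whose image contains a nonzero semigroup ideal $U$, and let $\tau:N\to N$ be multiplicative. Suppose that $N$ admits a nonzero right generalized $(\sigma,\tau)$-$n$-derivation $F$ with $n\ge2$. Then $N$ is a ring. It is commutative if $n\ge3$, or if the associated map $d$ is zero.*

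*Proof.* Write $\bar x=\sigma(x)$.

Suppose first that $d=0$. Fix all but two variables in such a way that $F$ remains nonzero. Expanding $F(xy,zw)$ in both orders gives $F(x,z)[\bar y,\bar w]=0$. Replacing $x$ by $xs$ gives $F(x,z)U[\bar y,\bar w]=\{0\}$. By Lemma 2.1 (i) and (iv), $N$ is a commutative ring.

Now let $d\ne0$, and fix all but two variables to obtain a nonzero $(\sigma,\tau)$-2-derivation $D$. Expanding $D(x+y,z+z)$ in both orders shows that $D(x,z)$ and $D(y,z)$ commute additively. Hence $D(c,z)=0$ for every additive commutator $c$. Since $ac$ is again an additive commutator,
$$0=D(ac,z)=D(a,z)\bar c\qquad(a,z\in N).$$
Lemma 2.2 (iii) gives $\bar c=0$. Thus $\sigma(N)$ is additively abelian, and so is $N$ by Lemma 2.1 (ii).

Using Lemma 2.2 (i), we expand $D(xy,zw)$ in both orders:
$$\begin{aligned}D(xy,zw)&=D(x,z)\bar w\bar y+\tau(z)D(x,w)\bar y+\tau(x)D(y,z)\bar w+\tau(x)\tau(z)D(y,w)\\&=D(x,z)\bar y\bar w+\tau(x)D(y,z)\bar w+\tau(z)D(x,w)\bar y+\tau(z)\tau(x)D(y,w).\end{aligned}$$
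Therefore
$$D(x,z)\bar y\bar w=D(x,z)\bar w\bar y+\tau(x)\tau(z)D(y,w)-\tau(z)\tau(x)D(y,w).\tag{3.1}$$
Every term on the right is additive in $y$, so the left side is too. This means that
$$D(x,z)\big((\bar y_1+\bar y_2)\bar w-\bar y_1\bar w-\bar y_2\bar w\big)=0$$
for all values of the variables. By Lemmas 2.2 (iii) and 2.1 (iii), $N$ is a ring.

Let $n\geq3$ and suppose that $N$ is not commutative. Then $\sigma(N)$ is not commutative, by Lemma 2.1 (iv). Fix all but three variables of $d$ to obtain a nonzero map $T$. Equation (3.1) becomes
$$T(x,z,r)[\bar y,\bar w]=[\tau(x),\tau(z)]\,T(y,w,r).$$
Replacing $y$ by $sy$ and using this equation again, we get
$$T(x,z,r)\,\bar s\,[\bar y,\bar w]=[\tau(x),\tau(z)]\,\tau(s)\,T(y,w,r).\tag{3.2}$$
Taking $z=x$ and using Lemma 2.1 (i) gives $T(x,x,r)=0$. The same argument with the last two variables of $T$ interchanged gives $T(r,w,r)=0$. Now take $y=r$ in (3.2):
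$$T(x,z,r)\,U\,[\bar r,\bar w]=\{0\}.$$
Hence $(N,+)$ is the union of its subgroups $\{r:T(N,N,r)=\{0\}\}$ and $\{r:[\bar r,\sigma(N)]=\{0\}\}$. Both are proper, which is impossible. □

Theorem 3.1 applies in the setting of [1, Theorems 3.4–3.11] whenever $d\neq0$. The near rings considered there are then automatically rings, and for $n\geq3$ they are commutative without any of the identities assumed there. The next example shows that neither conclusion can be strengthened.

*Example* 3.1. Every noncommutative prime ring has the nonzero 2-derivation $D(x,y)=[x,y]$. For every commutative domain $A$ and every $n$, the product of the derivatives of $f_1,\dots,f_n$ defines a nonzero $n$-derivation of $A[t]$.

From now on, $d$ denotes an ordinary derivation.

**Theorem 3.2.** *If a 3-prime near ring $N$ admits a nonzero derivation, then $(N,+)$ has class at most two.*

*Proof.* Fix $x\in N$ and consider the additive subgroups
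$$A=x''N,\qquad B=x'd(N),\qquad C=xd^2(N).$$
Lemma 2.2 (ii), applied to $x'$ and to $x$, shows that $A$ and $C$ both centralize $B$.

Let $y,z\in N$, and put $a=x''z$, $b=x'z'$, $b_1=x'y'$ and $c=xy''$. The elements $x'z$ and $xy'$ commute additively. So do their images under $d$, which are $a+b$ and $b_1+c$. Since $a$ and $c$ centralize $B$, this says that
$$b+b_1+a+c=b_1+b+c+a,\qquad\text{that is,}\qquad(-b,-b_1)=(c,a).$$
The element $(c,a)$ centralizes $B$, and $b,b_1$ are arbitrary in $B$. Hence $B$ has class at most two.

Let $e=((y,z),w)$ be any double commutator. Then $x'e'$ is a double commutator in $B$, so $x'e'=0$. This holds for every $x$, so $e'=0$ by Lemma 2.2 (iii). Since $xe$ is also a double commutator, we get $0=(xe)'=x'e$ for every $x$. The same lemma gives $e=0$. □

**Theorem 3.3.** *Every group of class at most two embeds in the additive group of a near ring $N$ with the following properties: $N$ has an injective derivation, and $N\setminus\{0\}$ is a multiplicative semigroup that embeds in a free semigroup.*

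*Consequently, a group embeds in the additive group of a 3-prime near ring with a nonzero derivation if and only if it has class at most two.*

*Proof.* By Lemma 2.3 it suffices to treat $H(b)$, where $b:V\times V\to W$ and $W\neq0$. Choose an infinite set $X$ with $|X|\ge|V|,|W|$, and let $S$, $P$ and $\beta$ be as in Section 2.

**Step 1. Addition.** Define a biadditive map $B:(P\otimes V)\times(P\otimes V)\to P\otimes W$ by
$$B(p\otimes v,\,q\otimes v_1)=\beta(p,q)\otimes b(v,v_1),$$
and let $(N,+)=H(B)$. Since $\beta(1,1)=1$, tensoring with $1$ embeds $H(b)$ in $N$. Also $|N|\le|X|$, so we may fix an injection $\iota:N\to X$.

For $p\in P$ and $g=(v;w)\in N$, put $p\circ g=(pv;pw)$. By (2.3), the maps $g\mapsto t\circ g$ and $g\mapsto\hat s\circ g$ are endomorphisms of $(N,+)$, and
$$(t\hat s)\circ g=\widehat{\langle s\rangle}\circ g+(\hat st)\circ g.\tag{3.3}$$

**Step 2. Unique factorization.** As a set, $N$ is $P\otimes(V\oplus W)$. Each nonzero element therefore has a degree, and a leading monomial for each of $<_1$ and $<_2$.

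Let $a$ be an atom or the symbol $t$, and put $\hat t=t$. Both leading coefficients of $\hat a$ are $\pm1$. Hence $h\mapsto\hat a\circ h$ is injective, raises degrees, and multiplies each leading monomial on the left by the corresponding leading monomial of $\hat a$.

A nonzero element $g=\hat a\circ h$ also determines $a$. To see this, look at the first symbols of its two leading monomials.

- If $a$ is a letter, both symbols equal $a$.
- If $a=t$, both symbols equal $t$.
- If $a$ is a bracketed atom, the first symbol is $t$ and the second is a letter.

In the last case the two monomials begin with $\lambda(a)$ and $\rho(a)$, so $a$ is determined by Lemma 2.4 (ii).

We may therefore define $\ell:N\setminus\{0\}\to S$ by induction on the degree:
$$\ell(g)=\begin{cases}a\,\ell(h)&\text{if }g=\hat a\circ h\text{ for an atom }a,\\ \langle\ell(h)\rangle&\text{if }g=t\circ h,\\ \iota(g)&\text{otherwise.}\end{cases}$$
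The three cases yield, respectively, a product of at least two atoms, a bracketed atom, and a letter. Induction on word length then shows that $\ell$ is injective. For $h\neq0$ and $s\in S$ we have
$$\ell(\hat s\circ h)=s\,\ell(h),\qquad\ell(t\circ h)=\langle\ell(h)\rangle.\tag{3.4}$$

**Step 3. Multiplication and derivation.** Put $0h=0$, and
$$gh=\widehat{\ell(g)}\circ h\quad(g\ne0),\qquad d(h)=t\circ h.$$
By Step 1, multiplication is left distributive and $d$ is additive. By Step 2, there are no zero divisors and $d$ is injective. By (3.4), $\ell(gh)=\ell(g)\ell(h)$ for nonzero $g,h$. Thus multiplication is associative, and $\ell$ embeds $N\setminus\{0\}$ in $S$, which is the free semigroup on the atoms.

If $g\neq0$ and $s=\ell(g)$, then (3.3) and (3.4) give
$$d(gh)=(t\hat s)\circ h=\widehat{\langle s\rangle}\circ h+\hat s\circ(t\circ h)=d(g)h+g\,d(h).$$
The same identity is trivial for $g=0$. So $d$ is a derivation.

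A near ring without zero divisors is 3-prime, so the last assertion follows together with Theorem 3.2. □

For instance, starting from the integral Heisenberg group and a countable $X$, we obtain a countable 3-prime near ring with a nonzero derivation whose additive group is torsion free and non-abelian.

We next show that primitivity rules out such examples. An *$N$-group* is a group $(\Gamma,+)$ with a right action of $N$ satisfying $\gamma(x+y)=\gamma x+\gamma y$ and $\gamma(xy)=(\gamma x)y$. An *$N$-subgroup* is a subgroup closed under this action.

**Theorem 3.4.** *Let $d$ be a derivation of a near ring $N$. Let $\Gamma$ be an $N$-group such that $\gamma N=\Gamma$ for every nonzero $\gamma\in\Gamma$. If $\Gamma d(N)\neq\{0\}$, then $\Gamma$ is abelian and*
$$(\alpha+\beta)z=\alpha z+\beta z\qquad(\alpha,\beta\in\Gamma,\ z\in N).\tag{3.5}$$
*In particular, if $\Gamma$ is faithful and $d\ne0$, then $N$ is a ring.*

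*Proof.* The only $N$-subgroups of $\Gamma$ are $\{0\}$ and $\Gamma$. For $\gamma\ne0$, the set $J_\gamma=\{\gamma y':\gamma y=0\}$ is a subgroup. It is an $N$-subgroup, because $\gamma y=0$ implies $\gamma yz=0$ and $\gamma(yz)'=\gamma y'z$.

**Case 1.** Suppose that $J_\gamma=\Gamma$ for some $\gamma\neq0$. Then $\gamma y$ and $\gamma y'$ can be prescribed independently. Choose $x$ with $\gamma x=\gamma x'=\gamma$, and $y$ with $\gamma y=\alpha$ and $\gamma y'=\beta$. Then $\gamma x'y=\alpha$ and $\gamma xy'=\beta$. Lemma 2.2 (i) now gives (3.5), and Lemma 2.2 (ii) gives $\alpha+\beta=\beta+\alpha$.

**Case 2.** Suppose that every $J_\gamma$ is zero. For $\alpha\neq0$, the rule $\Delta_\alpha(\alpha y)=\alpha y'$ then defines an endomorphism of $(\Gamma,+)$. Writing $\beta=\alpha x$ and expanding $\alpha(xy)'$, we find that
$$\Delta_\alpha(\beta y)=(\Delta_\alpha\beta)y+\beta y'\qquad(\beta\in\Gamma,\ y\in N).\tag{3.6}$$
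Since $\Gamma d(N)\neq\{0\}$, it follows that no $\Delta_\alpha$ is zero.

For nonzero $\alpha,\beta$, define $g_{\alpha\beta}(\gamma)=\Delta_\alpha\gamma-\Delta_\beta\gamma$. By (3.6),
$$g_{\alpha\beta}(\beta y)=(\Delta_\alpha\beta)y.\tag{3.7}$$
Thus $g_{\alpha\beta}$ is additive and commutes with the action of $N$. Its kernel and image are $N$-subgroups. So it is zero if $\Delta_\alpha\beta=0$, and bijective otherwise. Taking $\beta=\alpha$ gives $\Delta_\alpha\alpha=0$.

Some $g_{\alpha\beta}$ is bijective, and its pointwise negative $g_{\beta\alpha}$ is also additive. Hence $\Gamma$ is abelian.

To prove (3.5) we may assume $\alpha\neq0$. Suppose first that $\Delta_\alpha\beta\ne0$. Then $\beta$ and $\gamma=\alpha+\beta$ are nonzero, and (3.7) gives
$$g_{\alpha\gamma}(\gamma z)=(\Delta_\alpha\beta)z=g_{\alpha\beta}(\beta z),\qquad g_{\beta\gamma}(\gamma z)=(\Delta_\beta\alpha)z=-g_{\alpha\beta}(\alpha z).$$
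Subtracting yields $g_{\alpha\beta}(\gamma z)=g_{\alpha\beta}(\alpha z+\beta z)$, and (3.5) follows for this pair.

Finally, let $\beta\in C=\ker\Delta_\alpha$. Each nonzero $\xi\in C$ has $g_{\alpha\xi}=0$, that is, $\Delta_\xi=\Delta_\alpha$. By the preceding paragraph, $(\xi+\eta)z=\xi z+\eta z$ whenever $\xi\in C$ and $\eta\notin C$. Choose $\eta\notin C$. Then
$$(\alpha+\beta)z+\eta z=(\alpha+\beta+\eta)z=\alpha z+(\beta+\eta)z=\alpha z+\beta z+\eta z.$$
This completes the proof of (3.5).

If $\Gamma$ is faithful, the action now embeds $N$ in the endomorphism ring of the abelian group $\Gamma$. □

Recall that $N$ is *2-primitive* if it has a faithful $N$-group with no $N$-subgroups other than zero and the whole group. It is *distributively generated* if $(N,+)$ is generated by elements $z$ for which $x\mapsto xz$ is additive.

**Corollary 3.1.** *A near ring $N$ with a nonzero derivation is a ring in each of the following cases.*

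(i) *$N$ is 2-primitive with identity. This includes every near field.*

(ii) *$N$ is 3-prime and has a minimal nonzero right $N$-subgroup.*

(iii) *$N$ is 3-prime and distributively generated.*

*The finite 3-prime near rings with a nonzero derivation are exactly the matrix rings $M_k(\mathbb F_q)$ with $k\ge2$.*

*Proof.* (i) Let $\Gamma$ be the $N$-group in the definition. Each $\gamma N$ is an $N$-subgroup, so $\gamma N=\Gamma$ for at least one $\gamma$. Hence $1$ acts as the identity map. It follows that $\gamma N=\Gamma$ for every $\gamma\ne0$, and Theorem 3.4 applies.

(ii) Let $\Gamma\subseteq N$ be such a subgroup, and let $0\ne\gamma\in\Gamma$. By 3-primeness $\gamma N\neq\{0\}$, so $\gamma N=\Gamma$. If $\Gamma x=\{0\}$, then $\gamma Nx=\{0\}$ and $x=0$. Again Theorem 3.4 applies.

(iii) We combine Theorem 3.2 with an argument going back to Fröhlich [11]. Let $C$ be the commutator subgroup of $(N,+)$, which is abelian by Theorem 3.2. We have $Cz\subseteq C$ for each distributive generator $z$, and hence $CN\subseteq C$. For $c=(x,y)$ and $a\in N$, it follows that $cac=(cax,cay)=0$. Thus $c=0$ and addition is abelian. The distributive elements then form an additive subgroup, which must be $N$.

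For the last assertion, (ii) shows that $N$ is a finite prime ring. By Wedderburn's theorems it is some $M_k(\mathbb F_q)$. Finite fields have no nonzero derivations, while for $k\geq2$ there are nonzero inner derivations. □

We turn to commuting derivations. The next theorem shows that, for 3-prime near rings, the hypothesis on zero divisors in the theorem of Bell and Mason [6] is automatic.

**Theorem 3.5.** *A 3-prime near ring $N$ with a nonzero commuting derivation has no zero divisors, and its addition is abelian.*

*Proof.* We first show that
$$a\neq0\quad\text{and}\quad ab=ab'=0\qquad\Longrightarrow\qquad b=0.\tag{3.8}$$
Let $u\in N$. Multiply $(u+b)(u+b)'=(u+b)'(u+b)$ on the left by $a$. This gives $au(u'+b')=au'(u+b)$, and hence
$$aub'=au'b.$$
For every $v\in N$, the element $bv$ satisfies the same hypotheses as $b$. Therefore
$$au(b'v+bv')=au'bv=aub'v,$$
so $aNbv'=\{0\}$. Thus $bv'=0$ for all $v$. Then $0=b(xy)'=bxy'$ for all $x,y$, and $d\neq0$ gives $b=0$. This proves (3.8).

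Fix $a\ne0$, and let $I=\{w:aw=0\}$. This is an additive subgroup with $IN\subseteq I$. For $w\in I$ we have $aw^2=0$ and $a(w^2)'=aww'+aww'=0$. By (3.8), $w^2=0$. Consequently, for $v,w\in I$,
$$0=w(v+w)(v+w)=wv(v+w)=wvw.$$
Let $b\in I$. Taking $v\in bN$ gives $wbNw=\{0\}$, so $wb=0$ for every $w\in I$. Taking $w\in bN$ gives $bNb=\{0\}$, so $b=0$. Hence $N$ has no zero divisors.

The rest is the argument of [6]. By Lemma 2.2 (ii), $u'x$ commutes additively with $uu'=u'u$. So $u'(x,u)=0$, and every nonconstant $u$ is central in $(N,+)$. The nonconstant elements form the complement of a proper subgroup, so they generate $(N,+)$. □

**Theorem 3.6.** *A 3-prime near ring with identity that admits a nonzero commuting derivation is a commutative ring.*

*Proof.* By Theorem 3.5, addition is abelian and there are no zero divisors. We work in the ring $E=\operatorname{End}(N,+)$, with identity $I$ and derivation $A\mapsto A'=dA-Ad$. Let $L_x\in E$ be left multiplication by $x$. Then
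$$L_{xy}=L_xL_y,\qquad(L_x)'=L_{x'},\qquad[L_x,L_{x'}]=0,$$
and $L_x$ is injective for $x\ne0$. Integer coefficients will always denote repeated addition. Since $2x=x(1+1)$, either $(N,+)$ has exponent two or it has no element of order two.

Put $K_x=L_{x+1}-L_x$. Then $K_x(1)=1$. Also $K_x$ commutes with $d$, because $1'=0$. The main task is to show that $K_x=I$ for nonconstant $x$.

**Step 1.** Let $x$ be nonconstant and let $y=x+m$, where $m\geq0$ is an integer. Since $y'=x'$, we have $yx'=x'y$. Hence
$$(yx)'=x'(2x+m),\qquad\big(y(x+1)\big)'=x'(2x+m+1).$$
Differentiating $L_yK_x=L_{y(x+1)}-L_{yx}$ therefore gives $L_{x'}K_x=L_{x'}K_{2x+m}$. Cancelling $L_{x'}$, we obtain
$$K_x=K_{2x+m}.\tag{3.9}$$
If $(N,+)$ has exponent two, this already gives $K_x=K_0=I$. In all cases, (3.9) applied to $x+1$ and to $x$ gives $K_{x+1}=K_{2x+2}=K_x$. Therefore
$$L_{x+m}=L_x+mK_x.\tag{3.10}$$

**Step 2.** Suppose that $(N,+)$ has no element of order two. Let $x$ be nonconstant, let $u\in N$, and put $a_m=u(x+m)=ux+mu$. By (3.10),
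$$L_{a_m}=L_{ux}+mL_uK_x,\qquad L_{a_m'}=L_{(ux)'}+mL_{u'}K_x.$$
Thus $L_{a_m}(a_m')-L_{a_m'}(a_m)$ is a quadratic expression in $m$. It vanishes for $m=0,1,2$, so its second difference is zero. Dividing by two gives
$$u\,K_x(u')=u'\,K_x(u)\qquad(u\in N).\tag{3.11}$$
If $K_x(v)=0$, then $u=1+v$ satisfies $K_x(u)=1$ and $K_x(u')=0$. So (3.11) shows that, for every nonconstant $x$,
$$K_x(v)=0\quad\Longrightarrow\quad v'=0.\tag{3.12}$$

Now let $w$ be nonconstant, and put
$$v=K_x(w)-w=K_x(w+1)-(w+1).$$
Subtract $uu'=u'u$ from (3.11), first for $u=w$ and then for $u=w+1$. This gives
$$wv'=w'v=(w+1)v'.\tag{3.13}$$
Hence $K_w(v'z)=(w+1)v'z-wv'z=0$ for every $z$. By (3.12), applied to $w$, every element $v'z$ is constant. Taking $z=1$ gives $v''=0$. Taking $z=w$ then gives $v'w'=0$, so $v'=0$. Now (3.13) gives $v=0$.

So $K_x$ fixes every nonconstant element. These elements generate $(N,+)$, and thus $K_x=I$.

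**Step 3.** In every characteristic we now have $L_{x+1}=L_x+I$ for nonconstant $x$. This suffices to carry out Posner's linearization in $E$. The map $q(A)=[A,A']$ vanishes on every $L_a$, and $q(A+I)=q(A)$.

Let $x$ be nonconstant, let $y\in N$, and write $X=L_x$ and $Y=L_y$. We claim that
$$[X,Y']+[Y,X']=0.\tag{3.14}$$
If $y$ is nonconstant, then $q$ vanishes on $(X+iI)(Y+jI)$ for $i,j\in\{0,1\}$. Hence
$$0=q(XY+X+Y)-q(XY+X)-q(XY+Y)+q(XY)=[X,Y']+[Y,X'].$$
If $y$ is a nonzero constant, then $Y'=0$ and
$$0=q\big(Y(X+I)\big)-q(YX)=Y[Y,X'],$$
and we may cancel $Y$. The case $y=0$ is trivial. This proves (3.14).

Replace $y$ by $xy$ in (3.14). Using $[X,X']=0$, we get
$$0=X'[X,Y]+X\big([X,Y']+[Y,X']\big)=X'[X,Y].$$
Since $X'$ is injective, $[X,Y]=0$. Evaluating at $1$ shows that every nonconstant $x$ is multiplicatively central.

If $c$ is a nonzero constant and $x$ is nonconstant, then $xc$ is nonconstant. So $xcy=yxc=xyc$, and $c$ is central as well. Multiplication is therefore commutative, and $N$ is a commutative ring. □

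The last example shows that the identity in Theorem 3.6 cannot be omitted, or even replaced by a left identity.

*Example* 3.2. For $0\ne f\in\mathbb Z[t]$, let $|f|$ be whichever of $\pm f$ has positive leading coefficient, and put $|0|=0$. Keep the usual addition and define
$$f*g=|f|\,g.$$
Since $|f*g|=|f||g|$, this is a near ring without zero divisors, and $1$ is a left identity. Ordinary differentiation satisfies $|f|'=|f'|$, so it is a nonzero derivation for $*$. It is commuting, because $|f|f'=|f'|f$. However,
$$(-1)*1\ne1*(-1),\qquad\big(1+(-1)\big)*1=0\neq2=1*1+(-1)*1.$$
Thus this 3-prime near ring is neither commutative nor a ring.

For prime rings, Posner's theorem also holds under the weaker hypothesis that every $[x,x']$ is central (see [9, 17]). We do not know whether Theorem 3.6 remains true under that hypothesis.

## References

[1] A. Ali, A. Boua and I. ul Huque, *Structure of 3-prime near rings with generalized $(\sigma,\tau)$-$n$-derivations*, Kragujevac J. Math. **47**(6) (2023), 891–909.

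[2] A. Ali, A. Mamouni and I. ul Huque, *Characterization of generalized $n$-semiderivations of 3-prime near rings and their structure*, Ital. J. Pure Appl. Math. **50** (2023), 136–158.

[3] M. Ashraf and M. A. Siddeeque, *On $(\sigma,\tau)$-$n$-derivations in near-rings*, Asian-Eur. J. Math. **6** (2013), Article ID 1350051.

[4] K. I. Beidar, Y. Fong and X. K. Wang, *Posner and Herstein theorems for derivations of 3-prime near-rings*, Comm. Algebra **24**(5) (1996), 1581–1589.

[5] H. E. Bell, *On derivations in near-rings II*, in: *Nearrings, Nearfields and K-Loops*, Kluwer, Dordrecht, 1997, 191–197.

[6] H. E. Bell and G. Mason, *On derivations in near-rings*, in: *Near-Rings and Near-Fields*, North-Holland Math. Stud. **137**, Amsterdam, 1987, 31–35.

[7] M. Brešar, *On generalized biderivations and related maps*, J. Algebra **172** (1995), 764–786.

[8] M. Brešar, W. S. Martindale and C. R. Miers, *Centralizing maps in prime rings with involution*, J. Algebra **161** (1993), 342–357.

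[9] M. Brešar, *Commuting maps: a survey*, Taiwanese J. Math. **8** (2004), 361–397.

[10] Y. Fong, W.-F. Ke and C.-S. Wang, *Nonexistence of derivations on transformation near-rings*, Comm. Algebra **28** (2000), 1423–1428.

[11] A. Fröhlich, *Distributively generated near-rings I. Ideal theory*, Proc. London Math. Soc. (3) **8** (1958), 76–94.

[12] A. A. M. Kamal and K. H. Al-Shaalan, *Existence of derivations on near-rings*, Math. Slovaca **63** (2013), 431–448.

[13] A. A. M. Kamal and K. H. Al-Shaalan, *Nonexistence of nonzero derivations on some classes of zero-symmetric 3-prime near-rings*, Ukraïn. Mat. Zh. **66**(3) (2014), 420–424.

[14] M. A. Öztürk and Y. B. Jun, *On trace of symmetric bi-derivations in near rings*, Int. J. Pure Appl. Math. **17** (2004), 95–102.

[15] K. H. Park and Y. S. Jung, *On permuting 3-derivations and commutativity in prime near rings*, Commun. Korean Math. Soc. **25**(1) (2010), 1–9.

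[16] G. Pilz, *Near-Rings: The Theory and its Applications*, North-Holland, Amsterdam, 1977.

[17] E. C. Posner, *Derivations in prime rings*, Proc. Amer. Math. Soc. **8** (1957), 1093–1100.

[18] X. K. Wang, *Derivations in prime near-rings*, Proc. Amer. Math. Soc. **121** (1994), 361–366.

[19] X. Xu, Y. Liu and W. Zhang, *Skew $n$-derivations on semiprime rings*, Bull. Korean Math. Soc. **50**(6) (2013).
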